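# Spliced Projection: Two Attempts Give Horizon-Free Edits for Students with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected distillation trains a student on minimal corrections of its failed attempts, so that the targets stay near the student's distribution. We ask how near any black-box correction can stay. Answers have a fixed length $H$, the verifier is arbitrary, and the student passes it with probability at least $e^{-L}$. Suppose that replacing a prefix changes fewer than $\tau$ later tokens on average. Correcting one attempt can then require order $\sqrt{\tau HL}$ edits. We prove that *two* attempts can be spliced into a correct answer by writing at most $17\tau L$ tokens in expectation, whatever the horizon. This follows from a new dimension-free transport inequality.

Suppose also that writing one token and switching attempts costs at most $B$ nats of likelihood. For $\tau\ge2$, large $L$, $H\ge\tau L$ and $B\ge8\log H$, the minimax KL divergence of the targets from the student is $\Theta(BH)$ for gold solutions, $\Theta(B\sqrt{\tau HL})$ with one attempt, and $\Theta(B\tau L)$ with two. Up to $e^{\min(L,B)/8}$ attempts do no better than two. In the worst case, no objective or refresh schedule making at most $e^{L/64}$ calls to a minimal-edit projector improves on the one-attempt rate.

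## 1 Introduction

A student that almost never solves a problem cannot learn it from its own successes. A teacher can supply a correct answer, but training on answers unlike the student's own erodes its other abilities. Deshmukh et al. (2026) address this with *projected distillation*, in which a black-box projector edits each failed attempt as little as possible. In their experiments, retention worsens as the edits grow.

Their analysis bounds regret in terms of the edit size, which it takes as given. It leaves open how large the edits must be, how far they move the student, and whether minimal editing is the best use of a projector. We answer these questions, measuring movement by the KL divergence of the targets from the student.

Minimal editing turns out to be optimal among methods that correct one attempt at a time, but working one attempt at a time is costly. Suppose the student emits $H$ uniform signs and the verifier asks for a sum of at least $\sqrt{HL}$. One attempt needs order $\sqrt{HL}$ flips. Given two attempts, we can instead cut both into order $L$ blocks and keep the better version of each block. Each choice gains order $\sqrt{H/L}$ on average, so order $L$ switches suffice, and the student has written almost all of the result. We prove that a comparable saving is available for *every* verifier.

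| Projector sees | Optimal method, up to constants | Tokens it writes | Minimax divergence |
|---|---|---|---|
| no attempt | gold solution | $H$ | $\Theta(BH)$ |
| one attempt | minimal edit | $O(\sqrt{\tau HL})$ | $\Theta(B\sqrt{\tau HL})$ |
| two attempts | minimal splice | $O(\tau L)$ | $\Theta(B\tau L)$ |

*Table 1: Rates under Assumptions 1 and 2, in the parameter range of Theorem 2.*

**Our contributions.**

1. We prove a concentration inequality for splices of two samples. For independent tokens, or a fixed memory $\tau$, it does not depend on the horizon (Theorem 1).
2. We find the minimax divergence of black-box correction, up to absolute constants, for the class of students in Section 3 (Theorem 2).
3. We show that, on the hardest instances, the cost of minimal edits cannot be removed by the learning algorithm within the stated call budget (Theorem 3).
4. For students with long memory, we obtain $O(L)$ written tokens either from more attempts under a coverage condition (Theorem 4), or from control of the student's decoding (Corollary 5).

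## 2 Related Work

**Retention and distance from the student.** Shenfeld et al. (2025) find that forgetting is predicted by the KL divergence between the tuned and base models on the new task. Both directions of the divergence are predictive in their controlled experiment. We use the direction in their theory, which can be finite for an always-correct policy. Karan et al. (2026) approach the divergence-minimizing targets by MCMC, using the student's likelihoods. Our projector sees only text.

**Concentration of measure.** Under a product measure, one sample lies within expected Hamming distance $O(\sqrt{HL})$ of any set of probability $e^{-L}$, and this is tight (Marton, 1986; McDiarmid, 1989). Marton (1996) treats dependent tokens through couplings, as we do. Talagrand (1995) covers one random point by several points of a set, with no limit on switching between them. We assemble one point of the set from two random points and count every switch. Such mosaics are familiar in genetics (Li and Stephens, 2003), but we know of no earlier concentration inequality for them.

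**Closest work.** The correction methods of An et al. (2023), Lin and Han (2026) and Deshmukh et al. (2026) treat each attempt separately. Etesami et al. (2020) steer one sample of a random process into a target set with $O(\sqrt{HL})$ overrides. They override when a token could raise, or has lowered, the success probability by a given factor. Our stopping rule adapts theirs by comparing two samples with each other, and this removes $H$.

Copying the more promising sample is the idea of go-with-the-winners (Aldous and Vazirani, 1994) and of multilevel splitting, whose iteration count also scales with $L$ (Guyader et al., 2011). Cutting a process whenever constant information has accumulated appears in Barak et al. (2010). Our potential function follows the method of Burkholder (1984), and the passage to a transport inequality follows Bobkov and Götze (1999).

## 3 Spliced Projection

**Setup.** Fix a problem. Answers are strings in $\mathcal V^H$, for a finite vocabulary $\mathcal V$ of tokens or longer patches. The verifier accepts a nonempty set $\mathcal C\subseteq\mathcal V^H$. The student $\pi$ specifies a next-token distribution after every prefix $u$, and $\pi_u$ is the resulting law of the remaining tokens. Logarithms are natural.

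A *$k$-attempt projector* is a randomized map that receives $\mathcal C$ and independent attempts $Y^1,\dots,Y^k\sim\pi$, and returns an answer $Z\in\mathcal C$. It has no other access to $\pi$. The law $q$ of $Z$ is the policy obtained by fitting the targets exactly. We call $\mathrm{KL}(q\|\pi)$ its *drift*.

No policy supported on $\mathcal C$ has drift below $\log(1/\pi(\mathcal C))$. The conditioned student $\pi(\cdot\mid\mathcal C)$ attains this value, but rejection sampling needs $1/\pi(\mathcal C)$ attempts on average to draw from it.

**Splicing.** We let the projector copy from the attempts and charge it for the tokens it writes.

**Definition 1 (Splice size).** The splice size $d(z;y^1,\dots,y^k)$ is the least size of a set $J$ of positions such that, on each maximal interval of positions outside $J$, the string $z$ agrees with one of the $y^i$. We write $d(\mathcal C;\cdot)=\min_{z\in\mathcal C}d(z;\cdot)$. The *minimal-splice projector* returns a minimizer.

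Every change of attempt therefore costs one written token. For $k=1$, the splice size is the Hamming distance and the minimal splice is the minimal edit.

**The student.** Two parameters describe how the student reacts to a change in its prefix.

**Assumption 1 (Memory $\tau$).** For any prefixes $u,u'$ of equal length, $\pi_u$ and $\pi_{u'}$ can be coupled to differ in at most $\tau-1$ positions in expectation. Here $\tau\le H$ is a positive integer.

Independent tokens have $\tau=1$, and every student satisfies the assumption with $\tau=H$. A Markov chain satisfies it if any two rows of each transition matrix are within total variation $1-1/\tau$.

**Assumption 2 (Seam cost $B$).** For all $1\le t\le H$, $u\in\mathcal V^{t-1}$, $v\in\mathcal V$, $u'\in\mathcal V^t$ and $w\in\mathcal V^{H-t}$,
$$\pi_u(vw)\ge e^{-B}\pi_{u'}(w).$$

This quantifies the premise that copied text keeps its likelihood. It holds with $B=2\log(1/\delta)$ for a first-order Markov chain whose next-token probabilities are all at least $\delta$.

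## 4 Results

Section 5 explains the main argument. All proofs are in Appendix A.

### 4.1 RQ1: How many tokens must the projector write?

**Theorem 1 (Splice inequality).** Let $Y^1,Y^2\sim\pi$ be independent.

(a) If the student's tokens are independent, then every $\mathcal C$ with $\pi(\mathcal C)>0$ satisfies
$$\mathbb E\left[(9/8)^{\,d(\mathcal C;Y^1,Y^2)}\right]\le\frac1{\pi(\mathcal C)}.$$

(b) Under Assumption 1, every distribution $\nu$ on $\mathcal V^H$ has a coupling $Z\sim\nu$ with $(Y^1,Y^2)$ such that
$$\mathbb E\,d(Z;Y^1,Y^2)\le17\,\tau\,\mathrm{KL}(\nu\|\pi).$$
In particular, $\pi(\mathcal C)\ge e^{-L}$ implies $\mathbb E\,d(\mathcal C;Y^1,Y^2)\le17\tau L$.

The last claim takes $\nu=\pi(\cdot\mid\mathcal C)$. An exact sample from the drift-minimizing policy can thus be realized as a short splice of two ordinary attempts. The coupling depends on $\pi$, but the minimal-splice projector does not, and it writes no more tokens than the coupling does.

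### 4.2 RQ2: How close to the student can black-box targets stay?

Let $\mathcal D_k$ be the infimum, over $k$-attempt projectors, of the worst-case drift. The worst case ranges over vocabularies, correct sets and students satisfying Assumptions 1 and 2 and $\pi(\mathcal C)\ge e^{-L}$.

**Theorem 2 (Minimax drift).** There is an absolute constant $L_0$ such that, whenever
$$\tau\ge2,\qquad L\ge L_0,\qquad H\ge\tau L,\qquad B\ge8\log H, \tag{1}$$
we have, with absolute implied constants,
$$\mathcal D_0=\Theta(BH),\qquad \mathcal D_1=\Theta\big(B\sqrt{\tau HL}\big),$$
$$\mathcal D_k=\Theta(B\tau L)\quad\text{for }2\le k\le e^{\min(L,B)/8}.$$
The upper bounds are attained by any fixed correct answer, by the minimal edit, and by the minimal splice of two attempts, respectively.

The one-attempt rate is the geometric mean of the other two. Taking $\tau=\lfloor H/L\rfloor\ge2$ shows that some restriction on the student is necessary: with such long memory, no projector in this range of $k$ improves on gold solutions by more than a constant factor.

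**The specialization–retention frontier.** Suppose $\pi(\mathcal C)=e^{-L}$. By data processing, any policy with accuracy $s$ has drift at least $sL-\log2$. If $q$ is the law of the minimal splice, then $(1-s)\pi+sq$ has accuracy at least $s$. By convexity its drift is $O(sB\tau L)$. Under (1), two attempts therefore follow the whole optimal frontier within a factor $O(B\tau)$, apart from the additive $\log 2$ in the lower bound.

### 4.3 RQ3: Can refreshing or a better objective rescue minimal edits?

Theorem 2 concerns the targets. A learner might try to do better by filtering them, contrasting them with its failures, or requesting new corrections as it changes.

**Theorem 3 (Minimal edits limit every learner).** Assume (1). Measure edits by either Hamming distance or insertion–deletion distance, breaking ties lexicographically. There are a student satisfying Assumptions 1 and 2 and a random correct set, always with $\pi(\mathcal C)\ge e^{-L}$, for which the following hold. In both parts the learner knows $\pi$ and the law of $\mathcal C$.

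(a) Suppose a learner adaptively submits at most $e^{L/64}$ strings of length $H$, receives a nearest element of $\mathcal C$ for each, and outputs a policy $q$. If $\mathbb E\,q(\mathcal C)\ge1/2$, then
$$\mathbb E\,\mathrm{KL}(q\|\pi)=\Omega\big(B\sqrt{\tau HL}\big).$$

(b) Some learner makes one call to the two-attempt minimal-splice projector and outputs $q$ with $\mathrm{KL}(q\|\pi)\le L$ and $\mathbb E\,q(\mathcal C)\ge1-O(\sqrt{\tau L/H})$.

A reply equals the query exactly when the query is correct, so part (a) includes verifier feedback. Within its call budget, it covers online refresh, contrastive losses and self-training.

### 4.4 RQ4: What remains true when memory does not fade?

The lower bound for long memory uses a state that ordinary attempts never visit. If they do visit the relevant states, additional attempts can replace Assumption 1.

**Theorem 4 (Coverage in place of fading memory).** Suppose that, for all prefixes $u$ and suffixes $w$,
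$$\pi_u(w)\le\Gamma\,\Pr_{Y\sim\pi}[Y_{>|u|}=w].$$
If $\pi(\mathcal C)\ge e^{-L}$ with $L>0$, and $k\ge8\Gamma\lceil9(L+\log H)\rceil$, then
$$\mathbb E\,d(\mathcal C;Y^1,\dots,Y^k)\le9L+2.$$
If Assumption 2 also holds, the minimal splice has drift at most $(9L+2)(B+\log(2kH))+\log(2k)$.

The condition holds for a full-support hidden Markov student in which every hidden state has probability at least $1/\Gamma$ at every position. No mixing is needed.

With control of decoding, we need no assumption on the student. A *seed* is a sequence of independent random tables. Table $t$ assigns to each prefix of length $t-1$ a token drawn from the student's distribution at that prefix. Decoding with a seed produces a sample from $\pi$.

**Corollary 5 (Arbitrary students).** Let $\pi(\mathcal C)\ge e^{-L}$. A controller that knows $\pi$ and $\mathcal C$ and sees two independent seeds can decode an exact sample from $\pi(\cdot\mid\mathcal C)$ while forcing at most $17L$ tokens in expectation. It changes seeds only at forced tokens.

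## 5 A Race Between Two Attempts

**Setup.** Fix $F:\mathcal V^H\to[0,\infty)$. Let $M(u)=\mathbb E_{W\sim\pi_u}F(uW)$ be the *value* of a prefix $u$. For $F=\mathbf 1_{\mathcal C}$, this is the probability of finishing correctly. Values form a martingale along an attempt, and hence $\max_vM(uv)\ge M(u)$.

**The race.** Start from $u$ with $|u|<H$ and $M(u)>0$. Let $Y^1,Y^2$ begin with $u$ and continue independently according to $\pi_u$. Runner $i$ holds a prefix of $Y^i$, initially $u$. At each position $t=|u|+1,\dots,H$, runner 1 moves and then runner 2 moves. Let $a$ be the mover's prefix and $x'$ the other runner's current value. A move has two steps.

1. If $\max_vM(av)>\frac32x'$, the race stops.
2. Otherwise the mover appends its next token. If its new value is below $\frac23x'$, the race stops.

If the race stops at position $t$, set $T=t$. Let $U$ be a prefix of largest value among all $Y^i_{<t}v$, with $i\in\{1,2\}$ and $v\in\mathcal V$. If it never stops, set $T=\infty$ and let $U$ be the complete attempt with the larger value. Ties are broken by a fixed rule.

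In both cases $U$ extends $u$ by copying from one attempt and writing at most one token.

**Lemma 6 (Race).** For every student, $M(U)>0$ and
$$\mathbb E\left[\frac{(9/8)^{\mathbf 1\{T<\infty\}}}{M(U)}\right]\le\frac1{M(u)}.$$

**Why the horizon disappears.** The race stops only when the runners' values have separated by a constant factor, or one token could separate them. Continuing from the best extension then gains a constant amount of log-value on average, however long the race took. Only $L$ units must be gained in total, so $O(L)$ races suffice.

## 6 Conclusion

For students with fading memory and bounded seam cost, minimal editing is the best way to correct a single attempt, up to constants. Its worst-case drift still grows as the square root of the horizon. A second attempt reduces the dependence on the horizon to at most logarithmic, for fixed $\tau$, $L$ and seam cost. Projected distillation already samples several attempts per problem, so the results suggest showing them to the projector together.

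**Limitations and future work.** We report no experiments. Drift is a proxy for forgetting, and Theorem 2 concerns the law of the targets on one problem, not a finite training run. Attempts have fixed length and are aligned by position. We have not measured $\tau$, $B$ or $\Gamma$ for real models, and they may be large. Exact minimal splices may be hard to compute, as may exact minimal edits. However, Lemma 7 below applies to any projector, so approximating the splice size within a factor loses only that factor in the bound.

## A Proofs

Throughout, $\lambda=9/8$, so that $\log\lambda>2/17$. We use the Gibbs variational inequality: for every real function $g$,
$$\mathbb E_\nu g-\log\mathbb E_\pi e^g\le\mathrm{KL}(\nu\|\pi). \tag{2}$$

### A.1 Each race pays for its written token

*Proof of Lemma 6.* Define $\psi$ on $[0,3/2]$ by
$$\psi(s)=\begin{cases}9/8,&0\le s\le2/3,\\ (3s-1)/(2s^2),&2/3\le s\le1,\\ (3-s)/2,&1\le s\le3/2.\end{cases}$$
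On the middle interval, $\psi'(s)=(2-3s)/(2s^3)$ and $\psi''(s)=3(s-1)/s^4\le0$. Values and derivatives match at $2/3$ and at $1$. Hence $\psi$ is concave and nonincreasing, with $\psi(1)=1$ and $\psi(3/2)=3/4$.

Until the race stops, the runners' values $x,x'$ are positive and have ratio in $[2/3,3/2]$. Define the potential
$$\Phi=\frac{\psi(x/x')}{x'}=\frac{3\min(x,x')-\max(x,x')}{2\min(x,x')^2}.$$
It is symmetric in the runners and initially equals $1/M(u)$. Once the race stops, set $\Phi=\lambda/M(U)$.

Consider a move at position $t$, where the mover has prefix $a$ and value $x$. If the race stops during this move, then
$$M(U)\ge\max_vM(av)\qquad\text{and}\qquad M(U)\ge x'>0.$$
For the second inequality, the other runner's prefix has length $t$ or $t-1$. In the first case it is a candidate for $U$. In the second, its best extension is a candidate and has at least its value.

If step 1 stops the race, the new potential is at most
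$$\frac{\lambda}{\frac32x'}=\frac{\psi(3/2)}{x'}\le\frac{\psi(x/x')}{x'}.$$

Otherwise the mover's new value $X$ lies in $[0,\frac32x']$ and has conditional mean $x$. If $X\ge\frac23x'$, the new potential equals $\psi(X/x')/x'$. If $X<\frac23x'$, it is at most $\lambda/x'=\psi(X/x')/x'$. By Jensen's inequality, its conditional mean is at most $\psi(x/x')/x'$.

Thus $\Phi$ is a supermartingale over the finitely many moves. If the race never stops, the final potential is at least $1/\max(x,x')=1/M(U)$, because $(3-s)/2\ge1/s$ on $[1,2]$. The lemma follows. ∎

**Chaining races.** Start from the empty prefix, and start each new race from the previous output, until the answer is complete. Suppose each race from $u$ receives two continuations that, given the past, are independent with law $\pi_u$. Let $N$ count the races that stop. With $F=\mathbf 1_{\mathcal C}$, the final answer has positive value and so lies in $\mathcal C$. Applying Lemma 6 conditionally to each race gives
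$$\mathbb E\,\lambda^N\le1/\pi(\mathcal C). \tag{3}$$

### A.2 The splice inequality

*Proof of Theorem 1(a).* The event $T=t$, and the output $U$ on that event, depend only on the first $t$ tokens of both attempts. Since tokens are independent, the remaining parts of the same two attempts are valid inputs for the next race. The chain produces an element of $\mathcal C$ with splice size at most $N$, and (3) applies. ∎

*Proof of Theorem 1(b).* Fix $g:\mathcal V^H\to\mathbb R$. Put $F=e^g$ and $c=1/(17\tau)$. For a prefix $u$ and suffixes $y,y'\in\mathcal V^{H-|u|}$, define
$$S_u(y,y')=\max_{z\in\mathcal V^{H-|u|}}\big[g(uz)-c\,d(z;y,y')\big].$$
Changing one token of $y$ or $y'$ changes $d(z;y,y')$ by at most one, since its position can be added to $J$. Therefore $S_u$ is $c$-Lipschitz in each argument for Hamming distance.

We claim that, for independent $W,W'\sim\pi_u$,
$$\mathbb E\,S_u(W,W')\ge\log M(u). \tag{4}$$
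We use backward induction on $|u|$. For $|u|=H$ both sides equal $g(u)$. Otherwise, run the race on $Y^1=uW$ and $Y^2=uW'$.

If $T=\infty$, then $S_u(W,W')\ge g(U)=\log M(U)$. If $T<\infty$, then copying up to position $T-1$ and writing position $T$ gives
$$S_u(W,W')\ge S_U(Y^1_{>T},Y^2_{>T})-c.$$

In the latter case, condition on $T$ and the first $T$ tokens of both attempts. This fixes $U$. The two suffixes are independent, with laws $\pi_{Y^1_{\le T}}$ and $\pi_{Y^2_{\le T}}$. By Assumption 1, we can couple them, independently, to two samples from $\pi_U$, changing at most $2(\tau-1)$ tokens in expectation. Since $|U|>|u|$, the Lipschitz property and the induction hypothesis show that the conditional mean of $S_U(Y^1_{>T},Y^2_{>T})$ is at least $\log M(U)-2c(\tau-1)$.

Combining the cases,
$$\mathbb E\,S_u(W,W')\ge\mathbb E\log M(U)-c(2\tau-1)\Pr[T<\infty].$$
Lemma 6 and Jensen's inequality give
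$$\mathbb E\log M(U)\ge\log M(u)+\Pr[T<\infty]\log\lambda.$$
Since $c(2\tau-1)<2/17<\log\lambda$, this proves (4).

Finally, linear-programming duality for transport between finite sets gives
$$\min_{\text{couplings}}c\,\mathbb E\,d(Z;Y^1,Y^2)=\sup_g\big\{\mathbb E_\nu g-\mathbb E\,S_\varnothing(Y^1,Y^2)\big\}.$$
By (4) at the empty prefix and then (2), the right side is at most $\mathrm{KL}(\nu\|\pi)$. ∎

### A.3 Few written tokens imply small drift

**Lemma 7 (Drift from splice size).** Under Assumption 2, let $k\ge1$ and let a $k$-attempt projector have $\mathbb E\,d(Z;Y^1,\dots,Y^k)=m$. Then
$$\mathrm{KL}(q\|\pi)\le m\big(B+\log(2kH)\big)+\log(2k).$$

*Proof.* Choose an optimal *pattern* $\sigma$ for $Z$. It consists of the written positions $j_1<\dots<j_n$ and a source attempt for each of the gaps $I_0,\dots,I_n$ around them. Gaps may be empty. Write $n=n(\sigma)$, and let $p(\sigma,z)$ be the joint law of the pattern and the answer.

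Fix $\sigma$ and $z$, and reveal all attempts from left to right. The source of $I_0$ matches $z$ there with probability $\pi(z_{I_0})$. For $l\ge1$, condition on all attempts through position $j_l$. Sum Assumption 2 over the tokens after $I_l$. This shows that the source of $I_l$ matches $z$ there with conditional probability at most
$$e^B\,\pi(z_{j_l}z_{I_l}\mid z_{<j_l}).$$
Multiplying these bounds gives $p(\sigma,z)\le e^{Bn(\sigma)}\pi(z)$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$\mathrm{KL}(q\|\pi)=\mathbb E\log\frac{p(\sigma,Z)}{\pi(Z)}+\mathrm{Ent}(\sigma\mid Z)\le Bm+\mathrm{Ent}(\sigma).$$

There are at most $H^nk^{n+1}$ patterns with $n$ written positions. The weights $H^{-n(\sigma)}(2k)^{-n(\sigma)-1}$ thus sum to at most one. Hence $\mathrm{Ent}(\sigma)\le m\log H+(m+1)\log(2k)$. ∎

*Upper bounds in Theorem 2.* Summing Assumption 2 over $w$ shows that every next-token probability is at least $e^{-B}$. Any fixed answer therefore has drift at most $BH$.

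For one attempt, let $f(y)=d(\mathcal C;y)$, which is 1-Lipschitz for Hamming distance. Reveal $Y$ in $n=\lceil H/\tau\rceil\le2H/\tau$ blocks of at most $\tau$ positions. Changing the current block changes the conditional mean of $f$ by at most $\tau+(\tau-1)$, by Assumption 1. Each martingale difference therefore lies in a conditional interval of length $2\tau$. The Azuma–Hoeffding inequality gives
$$e^{-L}\le\Pr[f=0]\le\exp\Big(-\frac{2(\mathbb Ef)^2}{4n\tau^2}\Big)\le\exp\Big(-\frac{(\mathbb Ef)^2}{4\tau H}\Big).$$
So $\mathbb Ef\le2\sqrt{\tau HL}$.

For $k\ge2$, use only the first two attempts and apply Theorem 1(b). Under (1) we have $\log(4H)\le B$, so Lemma 7 yields
$$\mathcal D_1\le4B\sqrt{\tau HL}+\log2,\qquad \mathcal D_k\le34B\tau L+\log4.\qquad∎$$

### A.4 Tokens the student would not write are expensive

For the lower bounds, assume (1). Each construction starts from a position-dependent first-order Markov student $\pi^\circ$ on at most $H$ tokens. Set $\varepsilon=|\mathcal V|e^{-B/2}$. The actual student $\pi$ emits a uniform token with probability $\varepsilon$ at each step, which we call a *noise step*. Otherwise it follows the kernel of $\pi^\circ$.

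Every next-token probability of $\pi$ is at least $e^{-B/2}$, so Assumption 2 holds. Also,
$$\varepsilon H\le e^{-B/4}\le H^{-2}.$$
An attempt thus has a noise step with probability at most $e^{-B/4}$, and $\pi\ge\pi^\circ/2$ pointwise.

Call position $t$ of $z$ a *surprise* if the kernel of $\pi^\circ$ gives $z_t$ probability zero after $z_{<t}$. Let $R(z)$ count the surprises.

**Lemma 8.** Every policy $q$ satisfies $\mathrm{KL}(q\|\pi)\ge\frac B4\,\mathbb E_qR-1$.

*Proof.* Under $\pi$, each position is a surprise with conditional probability at most $\varepsilon$. Hence
$$\mathbb E_\pi e^{BR/4}\le(1+\varepsilon e^{B/4})^H\le(1+1/H)^H\le e.$$
Apply (2). ∎

Two constructions use the parameters
$$r=\lfloor L/4\rfloor,\qquad b=\Big\lfloor\frac H{2\tau r}\Big\rfloor\ge2,\qquad \Lambda=\tau r\sqrt b\ge\frac{\sqrt{\tau HL}}6.$$
The last inequality follows from $b\ge H/(4\tau r)$ and $r\ge L/8$.

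A sum $\Sigma$ of $b$ independent uniform signs has $\mathbb E\Sigma^2=b$ and $\mathbb E\Sigma^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\Pr[\Sigma\ge\sqrt b/2]\ge3/32$. For $r$ independent sums, therefore,
$$\Pr\big[\text{all are at least }\sqrt b/2\big]\ge(3/32)^r\ge2e^{-L}. \tag{5}$$

A *run* is a designated interval of $\tau$ positions. Suppose the kernel ignores the past at the start of every run and at every position outside the runs. Then Assumption 1 holds, because any two continuations can be coupled to agree after the current run.

### A.5 The minimax lower bounds

In each case we fix $\mathcal C$ and draw the student at random. We bound the mean number of surprises in the output of an arbitrary projector. Some student attains at least that mean, and Lemma 8 gives the rate in Theorem 2 once $L_0$ is large.

**No attempt.** Let $\mathcal V=\{+,-\}$ and $\mathcal C=\mathcal V^H$. Let $\pi^\circ$ emit a uniformly chosen string $\theta$, regardless of the prefix. The tokens of $\pi$ are independent. The output is independent of $\theta$, so $\mathbb ER=H/2$.

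**One attempt.** Let $\mathcal V=\{+,-\}$. Divide the first $2\tau rb$ positions into $r$ groups, each with $b$ pairs of runs. Independently in each pair, choose one run uniformly to be *frozen*, and choose a uniform sign for it. Define $\pi^\circ$ as follows.

- In a frozen run, it always emits that run's sign.
- In the other run of the pair, it starts with a uniform sign and then copies the preceding token.
- After the last run, it emits $+$.

For an answer that is constant on each run, the *score* of a pair is the product of its two signs. Let $\mathcal C$ consist of the answers that are constant on each run and whose scores sum to at least $\sqrt b/2$ in every group. Under each $\pi^\circ$, the scores are independent uniform signs. So (5) gives $\pi(\mathcal C)\ge e^{-L}$.

First give the projector a noiseless attempt $Y^\circ\sim\pi^\circ$. Whichever runs are frozen, averaging over their signs makes all run signs of $Y^\circ$ independent and uniform. The choice of frozen runs is therefore independent of $(Y^\circ,Z)$.

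In each group, the score sum has mean zero in $Y^\circ$ and is at least $\sqrt b/2$ in $Z$. The projector thus changes at least $\sqrt b/4$ scores per group in expectation. Changing a score flips exactly one run of the pair. With conditional probability $1/2$ that run is frozen, and it then contributes $\tau$ surprises. Hence $\mathbb ER\ge\Lambda/8$.

Replacing $Y^\circ$ by $Y\sim\pi$ changes $\mathbb ER$ by at most $H\cdot H^{-2}$. So $\mathbb ER\ge\Lambda/8-1/H=\Omega(\sqrt{\tau HL})$.

**Several attempts.** Let $\mathcal V=\{0,+,-\}$ and draw $\theta\in\{+,-\}^H$ uniformly. At position $t$, the student $\pi^\circ$ emits either $\theta_t$ or $0$. It emits $\theta_t$ with probability

- $e^{-L/2}$ if $t=1$;
- $1-1/\tau$ after a nonzero token;
- zero after a $0$.

Any two rows of a transition matrix of $\pi$ are within total variation $1-1/\tau$. Coupled continuations then differ in at most $\sum_{j\ge1}(1-1/\tau)^j=\tau-1$ positions in expectation, which is Assumption 1.

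Put $n=\lfloor\tau L/4\rfloor$, and let $\mathcal C$ require the first $n$ tokens to be nonzero. Since $\tau\ge2$, we have $(1-1/\tau)^\tau\ge1/4$, and so
$$\pi(\mathcal C)\ge\tfrac12e^{-L/2}4^{-L/4}\ge e^{-L}.$$

Consider the event that no attempt has a noise step or starts with a nonzero token. It is independent of $\theta$. For $k\le e^{\min(L,B)/8}$, its probability is at least
$$1-k\big(e^{-L/2}+e^{-B/4}\big)\ge1/2.$$
On this event every attempt is $0^H$, so the output is independent of $\theta$. Each of its first $n$ tokens equals $-\theta_t$, a surprise, with probability $1/2$. Thus $\mathbb ER\ge n/4=\Omega(\tau L)$. This completes the proof of Theorem 2. ∎

### A.6 A decoy defeats every minimal-edit learner

*Proof of Theorem 3.* Let $\mathcal V=(\{1,\dots,r\}\times\{+,-\})\cup\{0,\bot\}$. Divide the first $\tau rb$ positions into $r$ groups of $b$ runs. In group $j$, the student $\pi^\circ$ starts each run uniformly in $\{(j,+),(j,-)\}$. Within the run it copies the preceding token if that token is $(j,\pm)$, and emits $(j,+)$ otherwise. After the last run it emits $0$. Every $\bot$ is a surprise.

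Let $D_j(y)$ be the number of occurrences of $(j,+)$ in $y$ minus the number of occurrences of $(j,-)$. Put $K=\lfloor\Lambda/40\rfloor$. For $\theta\in\{\pm1\}^r$, define
$$A_\theta=\{z\in\operatorname{supp}\pi^\circ:\ \theta_jD_j(z)\ge\tau\sqrt b/2\text{ for all }j\},$$
$$G=\{z:\ z_1=\dots=z_K=\bot\}.$$
These sets are pairwise disjoint. Draw $\theta$ uniformly and set $\mathcal C=A_\theta\cup G$. By (5), $\pi(A_\theta)\ge e^{-L}$.

*(a)* In either distance, every string of length $H$ is within $2K$ of the decoy $G$. Both distances between $y$ and $z$ are at least $\frac12\sum_j|D_j(y)-D_j(z)|$, since one edit changes this sum by at most two.

Call $y$ *lucky* if $\theta_jD_j(y)\le0$ for fewer than $r/4$ indices $j$. By Hoeffding's inequality, a fixed $y$ is lucky with probability at most $e^{-r/8}$. Any other $y$ has distance from $A_\theta$ at least
$$\frac12\cdot\frac r4\cdot\frac{\tau\sqrt b}2=\frac\Lambda{16}>2K.$$
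Its reply is therefore the same as if the correct set were $G$.

Run the learner, with the same internal randomness, against the correct set $G$. Its queries and its output $q_0$ are independent of $\theta$. The real run is identical unless one of these queries is lucky. Since the sets $A_\theta$ are disjoint, $\mathbb E\,q_0(A_\theta)\le2^{-r}$. For large $L_0$ it follows that
$$\mathbb E\,q(A_\theta)\le e^{L/64}e^{-r/8}+2^{-r}\le1/4.$$
Hence $\mathbb E\,q(G)\ge1/4$. Each element of $G$ has at least $K$ surprises, so Lemma 8 gives
$$\mathbb E\,\mathrm{KL}(q\|\pi)\ge BK/16-1=\Omega\big(B\sqrt{\tau HL}\big).$$

*(b)* With probability at least $1-2H^{-2}$, neither attempt contains $\bot$. Every element of $G$ then has splice size at least $K$. By Theorem 1(b) and Markov's inequality,
$$\Pr[d(A_\theta;Y^1,Y^2)\ge K]\le17\tau L/K=O\big(\sqrt{\tau L/H}\big).$$
Outside these two failure events, the minimal splice lies in $A_\theta$ and identifies $\theta$. The learner outputs $\pi(\cdot\mid A_\theta)$ if the reply lies outside $G$, and $\pi$ otherwise. Its drift is always at most $L$. ∎

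### A.7 Students with long memory

*Proof of Theorem 4.* Take an infinite supply of independent attempts. To obtain a continuation of the current prefix $u$, examine the next unused attempt, with suffix $w$ after position $|u|$. Accept it with probability
$$\frac{\pi_u(w)}{\Gamma\,\Pr_{Y\sim\pi}[Y_{>|u|}=w]}.$$
Given the past, the attempt is accepted with probability exactly $1/\Gamma$, and an accepted suffix has law $\pi_u$. Give two accepted suffixes to each race in the chain of A.1. The result is a correct splice of size at most $N$, using at most $2(N+1)$ accepted attempts.

Let $n=\lceil9(L+\log H)\rceil$. By (3), $\mathbb EN\le9L$ and $\Pr[N\ge n]\le e^L\lambda^{-n}\le1/H$.

Continue the acceptance indicators with independent coins after the chain ends. The number of acceptances among the first $k$ is then binomial with mean at least $8n$. By the Chernoff bound, it is below $2n$ with probability at most $e^{-2n}\le1/H$.

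The chain therefore finishes within $k$ attempts except with probability $2/H$. Splice size never exceeds $H$, so its mean is at most $9L+2$. Lemma 7 gives the drift bound. ∎

*Proof of Corollary 5.* A seed has a product law $P$ on finitely many sequences of tables. Let $\nu$ be $P$ conditioned on decoding into $\mathcal C$. Then $\mathrm{KL}(\nu\|P)=\log(1/\pi(\mathcal C))\le L$, and decoding a sample of $\nu$ gives exactly $\pi(\cdot\mid\mathcal C)$.

Apply Theorem 1(b) with tables as tokens and $\tau=1$. Given the two seeds, the controller draws a sample of $\nu$ from the coupling. This sample is a splice of the seeds with at most $17L$ written tables in expectation. Decoding reads one entry of each table, so each written table can be replaced by one forced token. ∎
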